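# CURVATURE AND ACCURACY IN SEQUENTIAL UNCONSTRAINED MINIMIZATION WITH ARBITRARY CONVEX PENALTIES

Claude

*Autonomous unpublished manuscript*

This paper determines how fast a deterministic method can converge in the worst case if it may choose an arbitrary convex penalty for each auxiliary problem and learns the primal functional near each computed minimizer. We take constraints in a Hilbert space and a primal functional that is $\ell$-strongly convex with $L$-Lipschitz gradient. For every such method there is a program on which the error is at least a constant times $\prod_k\bigl(1-\sqrt{(c_k+\ell)/(c_k+L)}\bigr)$, provided there are more constraints than steps. Here $c_k$ is the curvature of the $k$-th penalty at the computed minimizer only. Shifted quadratic penalties attain the bound up to a constant. A weaker bound holds for a fixed number $m\geqslant2$ of constraints and arbitrarily long runs.

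## 1. Introduction; general setting

Let $F$ be a real Hilbert space. We consider the program

$$f_0(x)\to\min!\quad\text{s.t.}\quad x\in X,\ f(x)=0, \tag{1.1}$$

where $f\colon X\to F$, and its primal functional $\chi(v)=\inf\{f_0(x)\mid x\in X,\ f(x)=v\}$. Inequality constraints are discussed at the end of Section 3.

Grossmann [5] described penalty, barrier and multiplier methods in a common way by generating functionals. For a generating functional $v_0+e(v)$ the auxiliary problem is $f_0(x)+e(f(x))\to\min!$ on $X$. If $x$ solves it, then the residual $v=f(x)$ solves the comparison problem

$$\chi(v)+e(v)\to\min!\quad\text{s.t.}\quad v\in F. \tag{1.2}$$

This framework leaves the choice of $e$ open. The classical difficulty in making that choice is ill-conditioning. The usual penalties and barriers become very strongly curved as the accuracy increases [9], [10], and exact penalties are in general not differentiable [2]. Shifting a fixed functional avoids this, but requires a sequence of minimizations. We ask whether any choice of generating functionals gives a better relation between curvature, accuracy and the number of steps.

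For $0<\ell<L$, let $\mathcal P(\ell,L)$ be the set of $\ell$-strongly convex functionals $\chi\colon F\to\boldsymbol R$ with $L$-Lipschitz gradient. Each of them is a primal functional, namely that of $\chi(x)\to\min!$ s.t. $x=0$. The Lagrange multiplier is $a^*=-\chi'(0)$, and an initial guess $a^0$ for it is given.

By a *penalty* we mean any proper lower semicontinuous convex functional $e\colon F\to\boldsymbol R\cup\{+\infty\}$. For $\chi\in\mathcal P(\ell,L)$, problem (1.2) then has exactly one solution.

A *method* works as follows. In step $k=1,2,\dots$ it chooses a penalty $e_k$. It receives the solution $v^k$ of (1.2) and the germ of $\chi$ at $v^k$. Then it gives an estimate $\hat a^k$ of $a^*$ and decides whether to stop. All its choices are arbitrary deterministic functions of the information received so far. The germ determines every derivative of $\chi$ that exists at $v^k$, so second order updates as in [5, Algorithm 2] are allowed. Randomization, and information collected away from the points $v^k$, are not part of the model.

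Fix an integer $p$ with $1\leqslant p\leqslant\dim F$. The *curvature* of $e$ at a point $v$ with $e(v)<\infty$ is

$$c(e,v)=\sup_{\dim V=p}\ \inf_{h\in V,\ \|h\|=1}e''(v;h),\qquad e''(v;h)=\liminf_{\varepsilon\to0}\frac{e(v+\varepsilon h)+e(v-\varepsilon h)-2e(v)}{\varepsilon^2},$$

where $V$ runs through the subspaces of $F$. It lies in $[0,\infty]$. If $e$ has a Hessian matrix at $v$, it is the $p$-th largest eigenvalue. The reader may take $p=1$; larger $p$ gives stronger lower bounds. We write

$$c_k=c(e_k,v^k),\qquad \sigma(c)=\sqrt{\frac{c+\ell}{c+L}},\quad\sigma(\infty)=1,\qquad \Pi_k=\prod_{j=1}^k\bigl(1-\sigma(c_j)\bigr),$$

and measure the error by

$$\Delta_k=\min\bigl\{\|\hat a^k-a^*\|,\ (L-\ell)\|v^k\|\bigr\}.$$

Our main result is Theorem 2. It imposes no restriction on the penalties. It says that a method with at most $\dim F-p$ steps cannot guarantee a final error below $\eta R\,\Pi_k$, with $\eta<1$, on all problems with $\|a^*-a^0\|\leqslant R$. A shifting method with quadratic penalties guarantees $\|\hat a^k-a^*\|\leqslant2R\,\Pi_k$ (Theorem 1). Under the same condition on the dimension, its multiplier error is exactly optimal among all methods that observe given bounds on the $c_k$ (Theorem 3). Section 4 treats long runs in a fixed dimension, and Section 5 treats the dual value.

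In dual terms, a step with a linear $e$ evaluates a gradient, a step with a quadratic $e$ is a proximal step [12], and a step with a multiple of the norm optimizes over a ball. Lower bounds are known for these three oracles; see [4], [7], [11] for the first, [8], [14] for the second, and [3] for the third. For linear penalties, Theorem 3 reduces to the exact bound of Drori and Taylor [4].

We use the resisting oracle of Nemirovsky and Yudin [11] and a chain of quadratic pieces of the kind used in [4]. The new tool is Lemma 1. It chooses the next direction of the chain to be the most favourable one for the method's own auxiliary problem. The second order optimality condition for this choice then bounds the progress by the curvature at a single point. We know of no earlier lower bound in which the shape of the penalty is free.

If $\chi$ and the penalties are multiplied by a positive constant, then $\ell$, $L$, $c_k$ and the multipliers are multiplied by it, while $v^k$ and $\Pi_k$ do not change. In the proofs of Sections 2–4 we therefore assume

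$$L-\ell=1.$$

## 2. A shifting method

Let finite numbers $c_k\geqslant0$ be given, and put $\sigma_k=\sigma(c_k)$. Set $\pi_0=1$, and let $\pi_k$ be the root in $(0,\pi_{k-1})$ of

$$1-\pi_k/\pi_{k-1}=\sigma_k\sqrt{1-\pi_k^2}. \tag{2.1}$$

The root exists and is unique, because the left side minus the right side is convex in $\pi_k$, positive at $0$, and negative just below $\pi_{k-1}$. With $\lambda_k=1-\pi_k/\pi_{k-1}$ and $\kappa_k=1-\pi_k^2$ we have

$$\lambda_k^2=\sigma_k^2\kappa_k,\qquad \kappa_k=(1-\lambda_k)^2\kappa_{k-1}+\lambda_k(2-\lambda_k)>\lambda_k. \tag{2.2}$$

ALGORITHM 1

*step 1:* Put $\hat a^0:=a^0$ and $k:=1$.

*step 2:* Form
$$y^k:=\frac{(1-\lambda_k)\kappa_{k-1}a^{k-1}+2\lambda_k\hat a^{k-1}}{(1-\lambda_k)\kappa_{k-1}+2\lambda_k}.$$

*step 3:* Obtain $v^k$ from the auxiliary problem with $e_k(v)=\langle y^k,v\rangle+\frac12c_k\|v\|^2$.

*step 4:* Put
$$a^k:=y^k+(c_k+\ell)v^k,\qquad z^k:=y^k+(c_k+L)v^k,\qquad \hat a^k:=(1-\lambda_k)\hat a^{k-1}+\lambda_kz^k.$$
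Increase $k$ by one and return to step 2.

For constant $c_k$ this is the method of Taylor and Drori [13] applied to the augmented dual functional. Related proximal methods with variable parameters are found in [1], [6]. We include a proof because we need the exact constant for variable $c_k$.

THEOREM 1. *Let $\chi\in\mathcal P(\ell,L)$ and $\|a^*-a^0\|\leqslant R$. Then Algorithm 1 satisfies*

$$\|\hat a^k-a^*\|\leqslant\pi_kR,\qquad (L-\ell)\|v^k\|\leqslant4(L/\ell)\,\pi_kR,\qquad \pi_k\leqslant2\Pi_k.$$

*Proof.* The functional $\chi-\frac\ell2\|\cdot\|^2$ is convex with 1-Lipschitz gradient. Hence
$$g(a)=\sup_v\{-\langle a,v\rangle-\chi(v)+\tfrac\ell2\|v\|^2\}$$
is 1-strongly convex, and its minimizer is $a^*$. Thus $G=g-g(a^*)-\frac12\|\cdot-a^*\|^2$ is convex and nonnegative, with $G(a^*)=0$. Optimality in step 3 gives $-v^k\in\partial g(a^k)$. This means $-u\in\partial G(a^k)$, where $u=z^k-a^*$.

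Write $\lambda=\lambda_k$. From $a^k=(1-\sigma_k^2)y^k+\sigma_k^2z^k$ and (2.2) we get

$$\kappa_k(a^k-a^*)=(1-\lambda)^2\kappa_{k-1}(a^{k-1}-a^*)+2\lambda(1-\lambda)(\hat a^{k-1}-a^*)+\lambda^2u. \tag{2.3}$$

Add the inequalities $G(a^k)\leqslant G(a)+\langle u,a-a^k\rangle$ for $a=a^{k-1}$ and $a=a^*$, with the weights $(1-\lambda)^2\kappa_{k-1}$ and $\lambda(2-\lambda)$. Terms with the factor $\kappa_0=0$ are omitted. By (2.3) and step 4, the sum reads

$$\kappa_kG(a^k)+\|\hat a^k-a^*\|^2\leqslant(1-\lambda)^2\bigl[\kappa_{k-1}G(a^{k-1})+\|\hat a^{k-1}-a^*\|^2\bigr].$$

This proves the first assertion.

Step 4 now gives $\|u\|\leqslant2\pi_kR/\lambda$. The last two terms of (2.3) add up to $\lambda(1-\lambda)(\hat a^{k-1}-a^*)+\lambda(\hat a^k-a^*)$, whose norm is at most $2\lambda\pi_kR$. Induction yields $\kappa_k\|a^k-a^*\|\leqslant2(1-\pi_k)\pi_kR$, so $\|a^k-a^*\|\leqslant2\pi_kR$. We have $v^k=z^k-a^k$, and $\lambda\geqslant\sigma_k^2\geqslant\ell/L$ by (2.2). The second assertion follows.

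Finally, write $\pi_k=2/(\xi_k+\xi_k^{-1})$ with $1=\xi_0<\xi_1<\cdots$. Then (2.1) becomes
$$(1-\sigma_k)\xi_k+(1+\sigma_k)\xi_k^{-1}=\xi_{k-1}+\xi_{k-1}^{-1}.$$
The left side is convex in $\xi_k$. It is at most the right side at $\xi_{k-1}$, and strictly smaller at $\xi_{k-1}/(1-\sigma_k)$. Hence $\xi_k>\xi_{k-1}/(1-\sigma_k)$, and $\pi_k\leqslant2/\xi_k\leqslant2\Pi_k$. ∎

## 3. Lower bounds for arbitrary penalties

A *piece* is a function $\psi(a)=\frac12\|a\|^2+\beta-\langle z,a\rangle$. A *model* is a finite-valued supremum $g$ of pieces. To a model we assign

$$\chi_g(v)=\tfrac\ell2\|v\|^2+\max_a\{-\langle a,v\rangle-g(a)\}.$$

Since $g$ is 1-strongly convex, the maximizer $a_g(v)$ is unique and 1-Lipschitz in $v$, and $\chi_g'(v)=\ell v-a_g(v)$. Thus $\chi_g\in\mathcal P(\ell,L)$, its multiplier $a^*=a_g(0)$ is the minimizer of $g$, and

$$\|v\|\geqslant\|a_g(v)-a^*\|. \tag{3.1}$$

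The definition and the continuity of $a_g$ give the following property.

(L) *Let $\tilde g\geqslant g$ be models which agree at $a=a_g(v)$. Then $a_{\tilde g}(v)=a$, and $\chi_{\tilde g}$ and $\chi_g$ have the same value and gradient at $v$. If the models agree near $a$, then $\chi_{\tilde g}=\chi_g$ near $v$.*

If $g$ consists of finitely many pieces with data $(\beta_j,z_j)$, the minimax theorem gives

$$\chi_g(v)=\min_\theta\Bigl\{\tfrac\ell2\|v\|^2+\tfrac12\bigl\|\textstyle\sum_j\theta_jz_j-v\bigr\|^2-\sum_j\theta_j\beta_j\Bigr\}, \tag{3.2}$$

where $\theta$ ranges over the unit simplex. For every minimizing $\theta$ we have $a_g(v)=\sum_j\theta_jz_j-v$.

Translating a model, or adding a constant to it, changes $\chi_g$ by an affine function. In (1.2) this function can be moved into the penalty without changing its curvature. We may therefore place the origin of the multiplier space where we like.

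LEMMA 1. *Let $e$ be a penalty and $g^-$ the maximum of finitely many pieces, possibly none. Let $b\in F$ and $d>0$, and let $Z$ be a subspace with $p+1\leqslant\dim Z<\infty$. For $s>0$ and a unit vector $n\in Z$ put*

$$\psi(a)=\tfrac12\|a\|^2+\|b\|^2+d^2-\langle b+ds^{-1/2}n,\,a\rangle,\qquad g=\max\{g^-,\psi\}.$$

*Let $v$ minimize $\chi_g+e$, and put*
$$a=a_g(v),\qquad t=\frac{\langle a,n\rangle}{d\sqrt s},\qquad\sigma=\sigma(c(e,v)).$$

(i) *For every $s$ one can choose $n$ so that $a\perp Z\cap n^\perp$ and $st\leqslant\sigma^2$.*

(ii) *One can choose $s$ and $n$ so that $a\perp Z\cap n^\perp$, $\ \sigma(0)\leqslant s\leqslant\sigma$ and $t\leqslant\sigma$.*

*Proof.* Write $\zeta=ds^{-1/2}$ and $z=\zeta n$, so that $\langle a,n\rangle=st\zeta$. Let $\Phi(v,\theta,z)$ be the expression in braces in (3.2). We minimize

$$J(v,\theta,z)=e(v)+\Phi(v,\theta,z)+\frac{d^4}{2\|z\|^2}$$

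jointly over $v\in F$, $\theta$ in the simplex, and $z\in Z$. For (i) we keep $\|z\|$ fixed. For (ii) we require $0<\|z\|^2\leqslant d^2/\sigma(0)$, that is, $s\geqslant\sigma(0)$.

The penalty has a continuous affine minorant. So on a minimizing sequence $v$ is bounded and $(\theta,z)$ stays in a compact set with $z\neq0$. By weak lower semicontinuity a minimizer exists. By (3.2), its component $v$ minimizes $\chi_g+e$, and $a=\sum_j\theta_jz_j-v$. Let $\vartheta$ be the weight of the new piece. We claim that the minimizer can be chosen so that

$$a\perp Z\cap n^\perp,\qquad st\leqslant\vartheta\sigma^2. \tag{3.3}$$

If $\vartheta=0$, then changing $n$ alters neither $J$ nor $a$. We choose $n$ so that the projection of $a$ onto $Z$ is a nonpositive multiple of $n$, and (3.3) holds.

Let $\vartheta>0$, put $r=\vartheta\zeta$, and take a unit vector $h\in Z\cap n^\perp$. Stationarity of $J$ under rotation of $z$ towards $h$ gives $\langle a,h\rangle=0$. Now keep $\theta$ and compare with the two points
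$$v_\pm=v\pm\varepsilon h,\qquad z_\pm=\zeta(n\cos\phi\pm h\sin\phi).$$
There the vector $\sum_j\theta_jz_j-v$ becomes $a-r(1-\cos\phi)n\pm(r\sin\phi-\varepsilon)h$. Adding the two increments of $J$, we obtain

$$\begin{aligned}2r(1-\cos\phi)\langle a,n\rangle\leqslant{}& e(v+\varepsilon h)+e(v-\varepsilon h)-2e(v)+\ell\varepsilon^2\\&+(r\sin\phi-\varepsilon)^2+r^2(1-\cos\phi)^2.\end{aligned} \tag{3.4}$$

The choice $\varepsilon=0$, $\cos\phi=-1$ gives $\langle a,n\rangle\leqslant r$. If $e''(v;h)$ is finite, put $\nu=e''(v;h)+L$, so that $\nu-1=e''(v;h)+\ell$. Take $\phi=\nu\varepsilon/r$ in (3.4), divide by $\varepsilon^2$ and pass to the lower limit. The result is
$$\nu^2\langle a,n\rangle/r\leqslant(\nu-1)+(\nu-1)^2=\nu(\nu-1).$$
So $\langle a,n\rangle/r\leqslant\sigma(e''(v;h))^2$, whether $e''(v;h)$ is finite or not. This holds for all unit vectors $h$ in a subspace of dimension at least $p$. The function $\sigma(\cdot)$ is increasing and continuous on $[0,\infty]$. Hence $\langle a,n\rangle\leqslant r\sigma^2$, which is (3.3). In particular, (i) is proved.

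In case (ii) we may also vary $\zeta$. We have
$$\partial J/\partial\zeta=\vartheta\langle a,n\rangle-d^4/\zeta^3=s\zeta(\vartheta t-s).$$
Thus $\vartheta t\leqslant s$, with equality unless $s=\sigma(0)$. If $t\leqslant0$, it follows that $s=\sigma(0)\leqslant\sigma$. If $t>0$, then (3.3) gives $\vartheta>0$ and $\vartheta t^2\leqslant st\leqslant\vartheta\sigma^2$. Hence $t\leqslant\sigma$, and either $s=\sigma(0)\leqslant\sigma$ or $s=\vartheta t\leqslant\sigma$. ∎

We now build a problem against a given method. Start with $b_0=0$, a number $d_1>0$, and a maximum $g_0$ of finitely many pieces. In this section $g_0$ has no pieces.

In step $k$, let $e_k$ be the penalty which the method chooses next when it is run on $\chi_{g_{k-1}}$. The very first penalty does not depend on the problem. Choose a subspace $Z_k$ as follows.

- If $\dim F<\infty$, it is the orthogonal complement of $n_1,\dots,n_{k-1}$.
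- Otherwise it has dimension $p+1$ and is orthogonal to all $n_j$, $a^j$, $\hat a^j$ with $1\leqslant j<k$.

Apply Lemma 1 to $e_k$, $g_{k-1}$, $b_{k-1}$, $d_k$, $Z_k$. It produces $s_k$, $n_k$, $\psi_k$, $g_k$, $v^k$, $a^k$ and $t_k$. Let $\hat a^k$ be the estimate which the method gives at this step for $\chi_{g_k}$. Put
$$\alpha_k=d_k\sqrt{s_k},\qquad b_k=b_{k-1}+\alpha_kn_k.$$
The number $d_{k+1}\geqslant0$ will always be chosen so that

$$d_{k+1}^2\leqslant(1-s_k)d_k^2,\qquad\delta_k:=(1-s_k)(1-t_k)d_k^2-d_{k+1}^2\geqslant0. \tag{3.5}$$

We go on only if $d_{k+1}>0$ and $\delta_k>0$. The vectors $n_k$ are orthonormal, and $n_j\perp a^k$ for $j>k$. In finite dimension the latter holds because Lemma 1 gives $a^k\in\operatorname{span}\{n_1,\dots,n_k\}$.

If the construction ends with step $N<\dim F$, take a unit vector $n_{N+1}$ orthogonal to all $n_j$ and $a^j$, $1\leqslant j\leqslant N$, with $\langle\hat a^N,n_{N+1}\rangle\leqslant0$. Put $a^*=b_N+d_{N+1}n_{N+1}$.

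An infinite construction will be used only with part (ii) of Lemma 1. Then $s_k\geqslant\sigma(0)$, so $d_k\to0$. Also $\sum\alpha_k^2\leqslant d_1^2$ by (3.5), and we put $a^*=\lim b_k$.

In both cases we close the construction with

$$\psi_*(a)=\tfrac12\|a-a^*\|^2+\tfrac12\|a^*\|^2,\qquad g=\sup\{\psi_*,g_1,g_2,\dots\}.$$

LEMMA 2. (i) *We have $\|a^*\|\leqslant d_1$. If $g_0(a^*)\leqslant\frac12\|a^*\|^2$, then $a^*$ is the multiplier of $\chi_g$.*

(ii) *Let $\tilde g=g$, or $\tilde g=g_j$ with $j\geqslant k$. Then $v^k$ minimizes $\chi_{\tilde g}+e_k$, and $a_{\tilde g}(v^k)=a^k$. If $\delta_k>0$, then $\tilde g=g_k$ near $a^k$ and $\chi_{\tilde g}=\chi_{g_k}$ near $v^k$.*

*Proof.* By (3.5), the numbers $\|b_{j-1}\|^2+d_j^2$ do not increase. This gives $\|a^*\|\leqslant d_1$. The data $(\beta,z)$ of the pieces are bounded, so $g$ is a model. Direct substitution shows that $\psi_k(a^*)=\frac12\|a^*\|^2=\min\psi_*$ for every $k$. This proves (i).

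For $j>k$ we have $\langle b_{j-1},a^k\rangle=\langle b_k,a^k\rangle$. Using the monotonicity just noted and $\langle a^k,n_k\rangle=t_k\alpha_k$, we find

$$\begin{aligned}&\psi_k(a^k)-\Bigl[\tfrac12\|a^k\|^2+\|b_{j-1}\|^2+d_j^2-\langle b_{j-1},a^k\rangle\Bigr]\\&\qquad\geqslant d_k^2-\alpha_k^2-d_{k+1}^2-(d_ks_k^{-1/2}-\alpha_k)\,t_k\alpha_k=\delta_k.\end{aligned} \tag{3.6}$$

The bracket equals $\psi_j(a^k)$, because $n_j\perp a^k$. For $j=N+1$, or in the limit $j\to\infty$, it equals $\psi_*(a^k)$. Thus at $a^k$ all later pieces lie below $\psi_k$ by at least $\delta_k$. Their differences from $\psi_k$ are affine with bounded slopes. If $\delta_k>0$, they therefore stay below $\psi_k$ on a common neighbourhood of $a^k$. Property (L) gives (ii), since optimality of $v^k$ depends on $\chi_{\tilde g}$ only through its gradient at $v^k$. ∎

By part (ii) and induction, the method run on $\chi_g$ makes exactly the steps of the construction. Run on $\chi_{g_k}$, it makes the first $k$ of them.

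THEOREM 2. *Let $R>0$ and $0<\eta<1$, and let any method be given.*

(a) *Suppose that it always stops after at most $N$ steps, where $N+p\leqslant\dim F$. Then there is $\chi\in\mathcal P(\ell,L)$ with $\|a^*-a^0\|\leqslant R$ for which the last step $k$ satisfies*
$$\Delta_k\geqslant\eta R\prod_{j=1}^k\Bigl(1-\sqrt{\frac{c_j+\ell}{c_j+L}}\Bigr).$$

(b) *Suppose that $\dim F=\infty$ and that the method never stops. Then there is one $\chi\in\mathcal P(\ell,L)$ with $\|a^*-a^0\|\leqslant R$ for which*
$$\Delta_k\geqslant\eta\,(\ell/L)^{1/4}R\,\Pi_k\qquad\text{for all }k\geqslant1.$$

*In both cases the $c_j$ are the curvatures which the method meets on this $\chi$.*

*Proof.* Assume $a^0=0$. Choose $\eta_k\in(0,1)$ with $\prod_k\eta_k\geqslant\eta$. Use part (ii) of Lemma 1 in every step, with

$$d_1=R,\qquad d_{k+1}=\eta_k\bigl(1-\sigma(c_k)\bigr)d_k. \tag{3.7}$$

Since $s_k,t_k\leqslant\sigma(c_k)\leqslant1$, condition (3.5) holds. If $c_k<\infty$, then $d_{k+1}$ and $\delta_k$ are positive. We end the construction when the method stops or when $c_k=\infty$, and we take $\chi=\chi_g$.

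If $c_k=\infty$ occurs, then by Lemma 2 it also occurs for $\chi_g$, and the asserted bounds are trivial from that step on. In all other cases we use $d_{k+1}\geqslant\eta R\,\Pi_k$.

In (a), both $a^*-\hat a^k$ and $a^*-a^k$ have a component of at least $d_{k+1}$ along $n_{k+1}$. In (b), both components equal $\alpha_{k+1}\geqslant\sqrt{\sigma(0)}\,d_{k+1}$. Together with (3.1), this proves the theorem. ∎

The bounds on the multiplier error in Theorems 1 and 2(a) differ only by the factor $2/\eta$. This gap closes when bounds on the curvatures are prescribed.

THEOREM 3. *Let $\bar c_1,\dots,\bar c_N\in[0,\infty)$ and $N+p\leqslant\dim F$. Define $\pi_N$ by (2.1) with $\sigma_k=\sigma(\bar c_k)$. Suppose that a method makes $N$ steps and has $c_k\leqslant\bar c_k$ on every $\chi\in\mathcal P(\ell,L)$. Then for every $R>0$,*
$$\sup\{\Delta_N\mid\chi\in\mathcal P(\ell,L),\ \|a^*-a^0\|=R\}\geqslant\pi_NR.$$
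*Hence the smallest worst-case multiplier error among such methods is exactly $\pi_NR$, and Algorithm 1 attains it.*

*Proof.* Assume $a^0=0$. Use part (i) of Lemma 1 with $s_k=\lambda_k$. The hypothesis applies to $\chi_{g_k}$. By (2.2) it gives $t_k\leqslant\sigma_k^2/\lambda_k=\lambda_k/\kappa_k<1$. For $0<\eta<1$, the choice
$$d_{k+1}^2=\eta(1-\lambda_k)(1-\lambda_k/\kappa_k)\,d_k^2$$
therefore satisfies (3.5) with $\delta_k>0$. As before, $\Delta_N\geqslant d_{N+1}$.

The numbers $d_k$ and $\|b_k\|$ do not depend on the method. They are proportional to $d_1$ and continuous in $\eta$. Choose $d_1$ so that $\|a^*\|=R$. For $\eta=1$ the recursion gives $\|b_k\|^2=(\pi_k^{-2}-1)d_{k+1}^2$. This follows by induction from $\|b_k\|^2=\|b_{k-1}\|^2+\lambda_kd_k^2$ and
$$(\pi_k^{-2}-1)(1-\lambda_k)(1-\lambda_k/\kappa_k)=\frac{(1-\lambda_k)(1-\lambda_k-\pi_k^2)}{\pi_k^2}=\pi_{k-1}^{-2}-1+\lambda_k.$$
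Since $R^2=\|b_N\|^2+d_{N+1}^2$, we get $d_{N+1}\to\pi_NR$ as $\eta\to1$. ∎

*Remarks.* 1. Let $F$ be ordered by a closed convex cone whose dual cone contains the ball $\|a-a^0\|\leqslant R$. Then the program $\chi(x)\to\min!$ s.t. $x\leqslant0$ has the solution $0$ and the same multiplier $a^*$. Its auxiliary problems again have the form (1.2), and $\|v^k\|$ is the distance to the solution. In this way the lower bounds apply to barrier, modified barrier and exponential multiplier methods.

2. Add to the program a scalar variable $\xi$ which occurs only in a term $\frac\ell2\xi^2$ of the objective. The primal functional does not change. The auxiliary functional now has curvature $\ell$ along $\xi$, while its curvature at the minimizer, in the sense of Section 1, is at least $c_k+\ell$. So a large $c_k$ means ill-conditioning which cannot be removed by treating fewer than $p$ large eigenvalues separately.

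3. Theorem 3 extends to generating functionals $E(v_0,v)$ which are not additive. Suppose $E$ is convex and lower semicontinuous, and that every finite value of $E$ decreases strictly when $v_0$ is decreased. Suppose also that $E$ is finite on some line $\boldsymbol R\times\{u\}$, or at an earlier point $(\chi(v^j),v^j)$. The step minimizes $E(\chi(v),v)$. If $E^*$ is the minimal value, the curvature is defined by the level surface, that is, by the penalty
$$e(u)=-\sup\{u_0\mid E(u_0,u)\leqslant E^*\}.$$

In the proof of Lemma 1(i), minimize $E(\Phi,v)$ instead of $J$. The infimum is finite and attained, since any subgradient of $E$ has a positive first component. Strict monotonicity gives $\Phi+e\geqslant0$, with equality at the minimizer. So this point also minimizes $J$, and (3.3) follows.

In Lemma 2(ii), $v^k$ is then the unique minimizer of $\chi_{\tilde g}+e$, with value $0$. Hence it is the unique minimizer of $E(\chi_{\tilde g}(v),v)$. The rest of the proof is unchanged.

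## 4. A fixed number of constraints

In finite dimension the chain runs out of directions. We show that it can be restarted in a smaller ball, at a loss which is polynomial in the dimension and independent of the penalties.

THEOREM 4. *Let $\dim F=K+p<\infty$ with $K\geqslant1$, and put $\gamma=(\ell/L)^{1/4}/(250K^2)$. For every method which never stops and every $R>0$, there is $\chi\in\mathcal P(\ell,L)$ with $\|a^*-a^0\|\leqslant R$ for which*
$$\Delta_k\geqslant\tfrac12\,\gamma^{k/K}R\,\Pi_k\qquad\text{for }k=K,2K,3K,\dots$$

*Proof.* Put $\Gamma=2(L/\ell)^{1/4}$, and let $B(o,r)$ denote a closed ball. We work in blocks of $K$ steps. At the start of a block we have the maximum $g_0$ of all earlier pieces, a centre $o$, a radius $r$ and a level $H$. Define
$$P(a)=H+\tfrac12\|a-o\|^2+2r^2+\Gamma r\|a-o\|.$$
We require

$$g_0(a)\leqslant H+\tfrac12\|a-o\|^2-r^2\quad\text{on }B(o,2r), \tag{4.1}$$

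$$g_0>P\quad\text{at all points }a^j\text{ of earlier blocks.} \tag{4.2}$$

For the first block there are no pieces, and we take $o=a^0$, $r=R/2$, $H=0$.

*One block.* Normalize $o=0$ and $H=0$, and number the steps of the block from $1$ to $K$. Carry out the construction of Section 3 with Lemma 1(ii) and the recursion (3.7), starting from $d_1=r$ and with $\prod\eta_k\geqslant24/25$.

Each new piece has $\beta\leqslant r^2$ and $\|z\|\leqslant(L/\ell)^{1/4}r$, so it lies below $P$. By (4.2) and (L), the steps of earlier blocks are not affected.

If some $c_k=\infty$, we close the construction as in Section 3. The piece $\psi_*$ also lies below $P$. By (4.1) and Lemma 2, the multiplier lies in $B(0,r)$. All remaining bounds are then trivial.

Otherwise put $b=b_K$ and $d=d_{K+1}>0$, so that $\|b\|^2+d^2\leqslant r^2$. Let $\omega_j=d_js_j^{-1/2}-\alpha_j$. From $d_{j+1}\leqslant(1-s_j)d_j$ we get

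$$\alpha_j\leqslant d_j,\qquad\omega_j\geqslant d_{j+1},\qquad1+\frac{\alpha_j}{\omega_j}=\frac1{1-s_j}\leqslant\frac{d_j}{d_{j+1}}. \tag{4.3}$$

Write $x_j=\langle x,n_j\rangle$ and $q(x)=\frac12\|b\|^2+\frac12\|x\|^2$. The new pieces take the form
$$\psi_j(b+x)=q(x)-l_j(x),\qquad l_j(x)=\omega_jx_j-\sum_{j<i\leqslant K}\alpha_ix_i.$$

*The next centre.* Let $\rho=d/(24K^2)$. Define $u=\sum_{j\leqslant K}u_jn_j$ backwards by
$$\Sigma_{K+1}=0,\qquad u_j=2\rho+\Sigma_{j+1}/\omega_j,\qquad\Sigma_j=\Sigma_{j+1}+\alpha_j(u_j+\rho).$$
By (4.3), $\Sigma_j/d_j\leqslant\Sigma_{j+1}/d_{j+1}+3\rho$. Hence $\Sigma_{j+1}/\omega_j\leqslant3(K-1)\rho$, and

$$l_j(x)\geqslant0,\qquad\rho\leqslant x_j\leqslant3K\rho\qquad\text{for }x\in B(u,\rho),\ j\leqslant K. \tag{4.4}$$

Among the three points $u$ and $u\pm\frac23\rho n_1$, choose $u'$ so that $b+u'$ has distance at least $\rho/3$ from both $a^K$ and $\hat a^K$. Put
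$$o'=b+u',\qquad r'=\frac{\rho}{5\Gamma}\leqslant\frac\rho{10},\qquad H'=\tfrac12\|b\|^2+\tfrac14d^2.$$
Every point of $B(o',2r')$ has distance at least $r'$ from $a^K$ and $\hat a^K$, and

$$r'\geqslant\gamma\,r\prod_{j=1}^K\bigl(1-\sigma(c_j)\bigr). \tag{4.5}$$

By (4.4), $\|u'\|\leqslant\sum_ju'_j\leqslant d/8$.

*Condition (4.1) for the next block.* Let $b+x\in B(o',2r')$. Then $x\in B(u,\rho)$ and $\|x\|\leqslant d/4$. In particular, $B(o',2r')\subset B(0,2r)$. By (4.4), $\psi_j(b+x)\leqslant q(x)$. By (4.1),
$$g_0(b+x)\leqslant q(x)+\langle b,x\rangle-r^2\leqslant q(x).$$
Finally, $q(x)\leqslant\frac12\|b\|^2+d^2/32\leqslant H'-r'^2$, as required.

*Condition (4.2) for the next block.* Let $P'$ be the function belonging to $o'$, $r'$, $H'$. Expanding the square gives, for all $x$,

$$P'(b+x)\leqslant q(x)+\tfrac12d^2+\rho\|x\|-\langle u',x\rangle. \tag{4.6}$$

With $a=b+x$ we have $q(x)=\frac12\|a\|^2+\|b\|^2-\langle b,a\rangle$, and $\rho+\|u'\|\leqslant r/4$. So the right side of (4.6) is at most $\frac12\|a\|^2+\frac54r^2+\frac54r\|a\|$. Thus $P'\leqslant P$, which settles the points of earlier blocks.

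Now let $a^k=b+x$ be a point of the present block. Then $x\in\operatorname{span}\{n_1,\dots,n_K\}$. Put
$$\mu=g_K(a^k)-q(x),\qquad\mu_j=\mu-\sum_{j\leqslant i\leqslant K}\alpha_ix_i.$$
Inequality (3.6) with $j=K+1$ gives $\mu\geqslant d^2$. From $\psi_j\leqslant g_K$ we get $-\omega_jx_j\leqslant\mu_{j+1}$, and hence $\mu_j\leqslant(1+\alpha_j/\omega_j)\mu_{j+1}$. Backward induction with (4.3) yields $\mu_j\leqslant\mu d_j/d$, and then $-x_j\leqslant\mu/d$ for all $j\leqslant K$. Since $u_j'\geqslant\rho$,
$$\rho\|x\|-\langle u',x\rangle\leqslant\sum_ju'_j(|x_j|-x_j)\leqslant\frac{2\mu}d\cdot\frac d8=\frac\mu4.$$
By (4.6), $P'(a^k)\leqslant q(x)+\frac34\mu<g_K(a^k)$. So the next block can start.

*The limit.* Suppose there are infinitely many blocks, and let $g$ be the supremum of all pieces. The functions $P$ decrease from block to block, and each lies above all pieces created from its block on. Hence $g$ is a model. By (4.2), Lemma 2 and (L), the method run on $\chi_g$ makes the constructed steps, and $a_g(v^k)=a^k$.

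The balls $B(o,2r)$ are nested and their radii decrease geometrically. Let $a^*$ be their common point. The levels converge to some $H_*$, since $0\leqslant H'-H\leqslant r^2$. The first pieces of the blocks converge pointwise to $H_*+\frac12\|\cdot-a^*\|^2$, so $g$ lies above this function. On the other hand, (4.1) gives $g(a^*)\leqslant H_*$. Thus $a^*$ is the multiplier.

Whether the number of blocks is finite or not, the multiplier lies in all the balls $B(o,2r)$. By (3.1), the error at the end of each completed block is at least $r'$. The assertion follows from (4.5). ∎

For $p=1$ and $m=\dim F$, the additional factor per step is $\gamma^{1/K}=\exp(-O(m^{-1}\log(mL/\ell)))$. Some such factor is necessary. The centre of gravity method [11], applied to the dual problem, needs only linear penalties and converges at an asymptotic rate $\exp(-\mathrm{const}/m)$ however large $L/\ell$ is.

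COROLLARY. *Let $\dim F>p$ and $R>0$. For every method which never stops there is $\chi\in\mathcal P(\ell,L)$ with $\|a^*-a^0\|\leqslant R$ on which either $\sup_kc_k=\infty$ or $\limsup_k\Delta_k^{1/k}>0$.*

*Proof.* Take $\chi$ from Theorem 2(b) or Theorem 4. If $c_k\leqslant c<\infty$ for all $k$, then $\Pi_k\geqslant(1-\sigma(c))^k$. ∎

So on this class no method combines bounded curvature with superlinear convergence on every problem, even if it is given all derivatives of $\chi$ at its iterates. In [5, Theorem 4], local superlinear convergence with a fixed shifted functional is obtained under the stronger assumption that $\chi$ is twice continuously differentiable near $0$.

## 5. Bounds for the dual value

We now drop the knowledge of $\ell$ and $L$. Let $D(a)=\inf_v\{\chi(v)+\langle a,v\rangle\}$ be the Lagrangian dual functional. The dual value which [5] attaches to a step is $\tau_k=\chi(v^k)+e_k(v^k)-e_k(0)$, when $e_k(0)$ is finite. Since $-\chi'(v^k)\in\partial e_k(v^k)$, we have

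$$\tau_k\leqslant D(-\chi'(v^k))\leqslant\chi(0). \tag{5.1}$$

Consider a single step with $e(v)=\langle a^0,v\rangle+\frac12S^2\|v\|^2$, on any convex program with a multiplier satisfying $\|a^*-a^0\|\leqslant R$. It gives

$$\|v^1\|\leqslant\frac R{S^2},\qquad\chi(0)-\tau_1\leqslant\frac{R^2}{2S^2}. \tag{5.2}$$

The first estimate follows from the monotonicity of $\partial\chi$, and the second is that of [5, Section 4]. When there are enough constraints, no method with the same sum $\sum\sqrt{c_k}$ improves on them by more than a constant factor.

THEOREM 5. *Let $R,S>0$. Let a method be defined on the union of all classes $\mathcal P(\ell,L)$ and stop after at most $N$ steps, where $N+p\leqslant\dim F$. Suppose that $\sum_j\sqrt{c_j}\leqslant S$ whenever $\|a^*-a^0\|\leqslant R$. Then for every $\eta\in(0,1)$ there is such a problem for which the last step $k$ satisfies*

$$\|v^k\|\geqslant\eta\,\frac R{8S^2},\qquad\chi(0)-D(\hat a^k)\geqslant\eta\,\frac{R^2}{32S^2}.$$

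*Proof.* Apply Theorem 2(a) with $L=4S^2$, a small $\ell$, and a number $\eta'<1$ in place of $\eta$. Since $\sigma(c)\leqslant(\sqrt c+\sqrt\ell)/\sqrt L$,
$$\Pi_k\geqslant1-\sum_j\sigma(c_j)\geqslant\tfrac12-N\sqrt{\ell/L}.$$
For $\ell$ small enough and $\eta'$ close enough to $1$, this gives $\Delta_k\geqslant\sqrt\eta\,R/2$. The first estimate follows from $\|v^k\|\geqslant\Delta_k/L$.

The inequality $\chi(v)\leqslant\chi(0)-\langle a^*,v\rangle+\frac L2\|v\|^2$ implies $\chi(0)-D(a)\geqslant\|a-a^*\|^2/(2L)$. This gives the second estimate. ∎

Taking $\hat a^k=-\chi'(v^k)$ and using (5.1), we obtain the same lower bound for $\chi(0)-\tau_k$. In particular, suppose a method guarantees a dual value within $\varepsilon$ of the optimum, after at most $N\leqslant\dim F-p$ steps, whenever $\|a^*-a^0\|\leqslant R$. Then the supremum of the curvatures it meets on these problems is at least $R^2/(32\varepsilon N^2)$, whatever convex penalties it uses. The order $(\sum\sqrt{c_k})^{-2}$ in Theorem 5 is that of Güler's accelerated proximal method [6].
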